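\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{condition}[definition]{Condition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\karm}{\kappa_{\mathrm{arm}}}
\newcommand{\kbt}{\kappa_{\mathrm{bt}}}
\newcommand{\Jlow}{J_{\mathrm{low}}}

\title{Doubly exponential convergence of Hermite kernel\\ trust-region methods without nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

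\begin{document}
\maketitle

\begin{abstract}
We study trust-region methods whose surrogate is the Hermite kernel interpolant of all data collected so far. Ullmann, Ehring, Herkert and Haasdonk proved that such a method drives the gradient to zero, under hypotheses on the run and without a rate. We let the line search and the stopping rule of their subproblem solver refer to the interpolation error bounds, and this makes the hypotheses on the run unnecessary. With the Gaussian kernel on a box, we prove that for \emph{every} positive objective in the native space the iterates converge to a single stationary point with error $\exp(-ct^i)$ after $i$ evaluations, where $t>1$. The limit may be arbitrarily degenerate and need not be isolated. Another fixed kernel gives the same result for all real analytic objectives. For kernels of finite smoothness $\nu$, the result holds if the \L{}ojasiewicz exponent is below $1-1/\nu$. Lower bounds show that neither this threshold nor the doubly exponential form of the rate can be improved by any deterministic first-order method.
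\end{abstract}

\section{Introduction}

Many design and calibration tasks lead to a problem
\begin{equation}
\min_{\mu\in\cP}J(\mu),\qquad \cP\subset\R^p,
\end{equation}
with a moderate number of parameters and an expensive objective. A typical example is an objective whose value and gradient require the solution of a partial differential equation and of its adjoint. The relevant cost is then the number of \emph{evaluations}, each of which returns a pair $(J(\mu),\nabla J(\mu))$.

Trust-region (TR) methods save evaluations by working on a surrogate. When the surrogate comes with an error bound, the bound can define the region in which it is trusted \cite{YM,Keil}. Ullmann, Ehring, Herkert and Haasdonk \cite{UEHH} carried this out for Hermite kernel interpolants and obtained the Hermite kernel trust-region (HKTR) algorithm. Their main result \cite[Theorem~3.7]{UEHH} concerns objectives in the reproducing kernel Hilbert space (RKHS) of the kernel. It says that the gradients at the iterates tend to zero, provided that the radii stay bounded away from zero and that every iteration passes a sufficient decrease test. Both provisos are properties of the run. The theorem gives neither a rate nor convergence of the iterates. For related methods that use exact function values of an RKHS objective, the bounds in \cite{Wu,vR} give gradient norm $\tau$ after $O(p\tau^{-2})$ evaluations.

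Much faster rates are known at nondegenerate solutions. The multivariate secant method with points in general position has R-order at least the positive root of $t^{p+1}=t^p+1$ \cite{OR}, and Broyden's method is $2p$-step quadratic \cite{Gay}. Kumada, Marumo and Takeda \cite{KMT} recently proved global doubly exponential convergence on strongly convex functions for a BFGS method that uses exact generalized eigenpairs of the Hessian.

With a singular Hessian, even Newton's method is in general only linearly convergent. Rates are then expressed through the \L{}ojasiewicz exponent $\theta$ of the limit. For $\theta>1/2$, the standard descent analysis gives a sublinear rate \cite{AB}. Adaptive gradient steps achieve a nearly linear rate under fourth-order growth \cite{DDJ}. Cubic regularization is superlinear for $\theta<2/3$ \cite{ZWL}, and regularized Taylor methods of order $r$ are superlinear for $\theta<r/(r+1)$, see \cite{DN,QP}. The latter need derivative tensors, or difference approximations of them, up to an order matched to $\theta$. Deflation \cite{LVZ} restores quadratic convergence at isolated singular roots and also uses higher derivatives.

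We show that the kernel surrogate adapts to any degree of degeneracy by itself, with one evaluation per iteration and no control of the geometry of the points. Our contributions are the following.
\begin{enumerate}
\item After two changes to the subproblem solver of \cite{UEHH}, no step has to be rejected and the radius never has to shrink. The conclusion of \cite[Theorem~3.7]{UEHH} then holds without provisos (Theorem~\ref{thm:main}(a)).
\item For a kernel of smoothness $\nu$ and $\theta<1-1/\nu$, the error is at most $\exp(-ct^i)$ with an explicit $t>1$ (Theorem~\ref{thm:main}(b)). The algorithm does not use $\theta$.
\item For the Gaussian kernel on a box, this needs no hypothesis on $J$ beyond those of \cite{UEHH}. Thus $O(\ln\ln(1/\tau))$ evaluations suffice for every admissible objective. With another fixed kernel, every real analytic objective is covered (Corollary~\ref{cor:analytic}). We know of no earlier first-order method with such a guarantee.
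\item If the stationary points are isolated, the $\ln\ln$ bound also holds with the line search and acceptance test of \cite{UEHH} (Theorem~\ref{thm:orig}).
\item No deterministic first-order method improves on $\ln\ln(1/\tau)$, and none is superlinear on all objectives with a given exponent $\theta>1-1/\nu$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:kernel} recalls Hermite kernel interpolation and proves the estimate for the Power function on which the rates rest. Section~\ref{sec:alg} contains the algorithm and its analysis. Examples and lower bounds follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} discusses limitations and open questions.

\section{Hermite kernel interpolation}\label{sec:kernel}

Our reference for kernel methods is \cite{W}. Throughout, $k(x,y)=\phi(x-y)$, where $\phi\in L^1(\R^p)\cap C^2(\R^p)$ is even and has a positive Fourier transform $\hat\phi$. The RKHS $\cH$ of $k$ on $\R^p$ consists of the continuous $f\in L^2$ with $\int|\hat f|^2/\hat\phi<\infty$ \cite[Theorem~10.12]{W}. Values and first partial derivatives at distinct points are linearly independent functionals on $\cH$ \cite[Theorem~16.4]{W}. Norms without a subscript are Euclidean or spectral norms.

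\begin{definition}[Smoothness of a kernel]
Let $\nu>2$ be a non-integer. The kernel has smoothness $\nu$ if $\cH$ embeds continuously into the H\"older space $C_b^\nu(\R^p)$.
\end{definition}

By the Sobolev embedding, this holds if $\cH$ embeds into $H^{\nu+p/2}(\R^p)$. Three kernels are used in \cite{UEHH}. For the quadratic Mat\'ern kernel and the Wendland kernel of second order, $\cH=H^{(5+p)/2}(\R^p)$ with equivalent norms \cite[Corollary~10.13, Theorem~10.35]{W}, so $\nu=5/2$. The Gaussian kernel $\exp(-\varepsilon^2\|x-y\|^2)$ has every smoothness $\nu$, and its RKHS consists of real analytic functions. We also use the kernel $k_*$ with $\hat\phi(\omega)=\exp(-\|\omega\|^{1/2})$, which has every smoothness as well.

From now on $k$ has smoothness $\nu$, and $L$ is a constant with $|f|,\|\nabla f\|,\|\nabla^2f\|\le L\|f\|_\cH$ on $\R^p$ for all $f\in\cH$. For a finite set $M$, the Hermite interpolant $s_Mf$ is the orthogonal projection of $f$ onto the span of the functions $k(x,\cdot)$ and $\partial_{x_j}k(x,\cdot)$, $x\in M$. It has the same values and gradients as $f$ on $M$. Both $s_Mf$ and $f-s_Mf$ have norm at most $\|f\|_\cH$.

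\begin{definition}[Power functions]
Let $Z_M$ be the set of $f\in\cH$ with $\|f\|_\cH\le1$ such that $f$ and $\nabla f$ vanish on $M$. We put
\[
P_M(x)=\sup_{f\in Z_M}|f(x)|,\quad
P_M(x,y)=\sup_{f\in Z_M}|f(x)-f(y)|,\quad
Q_M(x)=\sup_{f\in Z_M}\|\nabla f(x)\|.
\]
\end{definition}

These are norms of projected kernel translates and of their derivatives, so they can be computed from the Gram matrix. Multiplied by $\|f\|_\cH$, they bound the error of $s_Mf$ in a value, in a difference of two values and in the gradient. The functions $P_M(x)$ and $Q_M(x)$ are $L$-Lipschitz and vanish on $M$. By linear independence, $Q_M(x)>0$ for $x\notin M$. Taylor's formula gives
\begin{equation}\label{eq:Pdiff}
P_M(x,y)\le Q_M(x)\|y-x\|+\tfrac L2\|y-x\|^2 .
\end{equation}

The order of convergence will be obtained by counting monomials.

\begin{definition}[The order $t$]\label{def:t}
Let $\gamma\in(0,1]$, $q\in\{0,\dots,p\}$ and $S\in(1,\infty]$. Put $w_j=\gamma$ for $j\le q$ and $w_j=1$ for $q<j\le p$, and let $\cN(\lambda)=\#\{\alpha\in\N_0^p: w\cdot\alpha\le\lambda\}$. Then $t(\gamma,q,S)$ is the solution $t>1$ of
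\begin{equation}\label{eq:t}
\int_0^S t^{-\cN(\lambda)}\,d\lambda=1 .
\end{equation}
\end{definition}

As $t$ increases from $1$ to $\infty$, the integral decreases strictly from $S$ to $0$. Hence the solution exists and is unique. It increases to $t(\gamma,q,\infty)$ as $S\to\infty$.

The next theorem says that a convergent sequence can keep visiting points of large Power function only if it converges very fast. Bounding a product of Power function values by a determinant is an idea from the analysis of greedy algorithms \cite{DPW,WSH}. Here the points lie on many different scales, and the determinant has to resolve all of them.

\begin{theorem}[Power function along a convergent sequence]\label{thm:count}
Let $\gamma,q,w$ be as in Definition~\ref{def:t}, assume $S:=\gamma(\nu-1)>1$, and put $t=t(\gamma,q,S)$. Let $\Psi$ be a $C^{\nu-1}$ diffeomorphism near $x^*$ with $\Psi(x^*)=0$. Let $x_i\to x^*$ and $0<h_i\to0$, and suppose that for some $K$ and all large $i$
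\begin{equation}\label{eq:hyp}
|\Psi_j(x_i)|\le Kh_i^{w_j}\quad(1\le j\le p),\qquad h_i\le K\,Q_{\{x_0,\dots,x_{i-1}\}}(x_i).
\end{equation}
Then there is $N_0$ such that
\[
\#\{i:h_i>\tau\}\le N_0+\frac{\ln\ln(1/\tau)}{\ln t}\qquad\text{for all }\tau\in(0,1/e).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Taylor expansion.} Let $N$ be the number of $\alpha\in\N_0^p$ with $w\cdot\alpha<S$. Each of them satisfies $|\alpha|<\nu-1$. List the monomials $\Psi(x)^\alpha$ for these $\alpha$ as a vector $\Phi(x)=(\Phi_0(x),\dots,\Phi_{N-1}(x))$, ordered so that the weighted degrees $w\cdot\alpha$ are $0=d_0\le\dots\le d_{N-1}$. Put $d_l=S$ for $l\ge N$.

For $\|f\|_\cH\le1$ and unit vectors $u$, the functions $(\partial_uf)\circ\Psi^{-1}$ are uniformly bounded in $C^{\nu-1}$ on a ball around $0$. Expand them to degree $\lfloor\nu-1\rfloor$. Since $\|\Psi(x_i)\|=O(h_i^\gamma)$, the remainder at $\Psi(x_i)$ is $O(h_i^S)$. The same holds for each monomial of weighted degree at least $S$. Hence there are $C\ge1$ and $i_*$ such that every pair $(f,u)$ has a coefficient vector $c\in\R^N$ with
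\begin{equation}\label{eq:taylor}
\|c\|_\infty\le C,\qquad |\partial_uf(x_i)-c\cdot\Phi(x_i)|\le Ch_i^S,\qquad |\Phi_l(x_i)|\le Ch_i^{d_l}
\end{equation}
for all $i\ge i_*$. We may assume that \eqref{eq:hyp} and $h_i\le1$ also hold for $i\ge i_*$.

\emph{Step 2: Determinants.} Let $I=\{i_0<\dots<i_n\}$ with $i_0\ge i_*$, and put $v_j=h_{i_j}^{-S}\Phi(x_{i_j})$. Let $V_j$ consist of the standard basis of $\R^N$ together with $v_0,\dots,v_{j-1}$. Let $D_j$ be the largest absolute determinant of $N$ vectors from $V_j$, so that $1=D_0\le D_1\le\cdots$.

Suppose that $f\in Z_M$ with $M=\{x_i:i<i_j\}$. Then \eqref{eq:taylor} gives $|c\cdot v|\le C$ for all $v\in V_j$. Expand $v_j$ in a basis that attains $D_j$. By Cramer's rule, the coefficients have modulus at most $D_{j+1}/D_j$. Thus $|c\cdot v_j|\le NCD_{j+1}/D_j$. Using \eqref{eq:taylor} again and taking the supremum over $f$ and $u$, we obtain
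\[
h_{i_j}\le KQ_M(x_{i_j})\le K(N+1)C\,h_{i_j}^S\,\frac{D_{j+1}}{D_j}.
\]
In the product over $j$, the quotients telescope to $D_{n+1}$. This number is $1$ or the modulus of a minor of the matrix $(v_0,\dots,v_n)$. The Leibniz formula and the last estimate in \eqref{eq:taylor} therefore give
\[
\prod_{i\in I}h_i\le\big(K(N+1)C\big)^{n+1}N!\,C^N\max_\pi\prod_{i\in I}h_i^{d_{\pi(i)}},
\]
where $\pi$ ranges over the injections $I\to\N_0$. Indices whose column does not occur in the minor are assigned values $\pi(i)\ge N$.

Let $0\le a_0\le\dots\le a_n$ be the numbers $\ln(1/h_i)$, $i\in I$, in increasing order. Taking logarithms and applying the rearrangement inequality yields
\begin{equation}\label{eq:rec0}
\sum_{l=0}^na_l\ge\sum_{l=0}^nd_l\,a_{n-l}-C_1(n+1),
\end{equation}
with a constant $C_1>0$ that does not depend on $I$ or $n$.

\emph{Step 3: The recurrence.} Put $C_2=2C_1/(S-1)$ and $n_0=\lceil2SN/(S-1)\rceil$. Increase $i_*$ so that $\ln(1/h_i)\ge t^{n_0}+C_2$ for all $i\ge i_*$. Let $a_0\le a_1\le\cdots$ now be the increasing rearrangement of all these numbers, which exists because $h_i\to0$. Then \eqref{eq:rec0} holds for every $n$.

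Set $A_n=a_0+\dots+a_n$ and $b_l=d_l-d_{l-1}\ge0$. Since $\cN=l$ on $[d_{l-1},d_l)$, we have $\sum_{l=1}^Nb_l=S$ and $\sum_{l=1}^Nb_lt^{-l}=1$. For $n\ge N$, inequality \eqref{eq:rec0} reads
\begin{equation}\label{eq:rec}
A_n\ge\sum_{l=1}^Nb_lA_{n-l}-C_1(n+1).
\end{equation}
We claim that $A_n\ge t^n+C_2(n+1)$. For $n\le n_0$ this follows from $A_n\ge(n+1)a_0$. For $n>n_0$, induction and \eqref{eq:rec} give
\[
A_n-t^n-C_2(n+1)\ge SC_2(n+1-N)-(C_1+C_2)(n+1)
=C_2\Big(\tfrac{S-1}2(n+1)-SN\Big)\ge0 .
\]
Finally, \eqref{eq:rec} implies $A_{n-N}+Na_n\ge A_n\ge SA_{n-N}-C_1(n+1)$. Hence
\[
Na_n\ge(S-1)t^{n-N}-C_1(n+1)\qquad(n\ge N).
\]
So $a_n\ge c_0t^n$ for some $c_0>0$ and all $n$. The assertion follows by counting the $n$ with $a_n<\ln(1/\tau)$.
\end{proof}

\section{Hermite kernel trust-region algorithm}\label{sec:alg}

We state the assumptions in Section~\ref{sec:ass}, formulate the algorithm in Section~\ref{sec:form} and analyze it in Section~\ref{sec:conv}. Section~\ref{sec:orig} returns to the line search of \cite{UEHH}. Constraints are included from the start.

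\subsection{Assumptions on the optimization problem}\label{sec:ass}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $J\in\cH$, and a number $R\ge\|J\|_\cH$ is given. \textnormal{In \cite{UEHH} the norm itself is used. Any overestimate will do here, and it does not change the order $t$. Every function in the RKHS of $k$ on $\cP$ extends to $\R^p$ with the same norm.}
\item $J\ge\Jlow>0$ on $\cP$. \textnormal{This is the normalization of \cite{UEHH}. Positivity of the surrogates is not required.}
\item $\cP$ is compact and convex, with non-empty interior. \textnormal{Functions in $\cH$ vanish at infinity, so (a) and (b) already force $\cP$ to be bounded. The same remark applies to the assumptions of \cite{UEHH} for the three kernels used there.}
\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force for the rest of this section. We measure stationarity by a quantity from the proximal Polyak--\L{}ojasiewicz inequality of \cite{KNS}. For $x\in\cP$ and $g\in\R^p$, let
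\[
\chi(x,g)=\Big(\max_{z\in\cP}\big\{-2g\cdot(z-x)-\|z-x\|^2\big\}\Big)^{1/2},\qquad \chi_J(x)=\chi(x,\nabla J(x)).
\]
The function $\chi$ is continuous. The maximum is attained at $z=\Pi_\cP(x-g)$, where $\Pi_\cP$ is the Euclidean projection. In particular $\chi(x,g)=\|g\|$ if $x-g\in\cP$.

\begin{lemma}\label{lem:chi}
Let $\sigma\in(0,1]$, $d_\sigma=\Pi_\cP(x-\sigma g)-x$ and $\chi=\chi(x,g)$. Then
\begin{enumerate}[label=(\alph*)]
\item $\|d_1\|^2\le-g\cdot d_1\le\chi^2$,
\item $-g\cdot d_\sigma\ge\max\{\|d_\sigma\|^2/\sigma,\ \chi\|d_\sigma\|,\ \sigma\chi^2/2\}$,
\item $|\chi(x,g')-\chi(x,g)|\le\|g'-g\|$ for all $g'\in\R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variational inequality for $\Pi_\cP$ gives $-g\cdot d_\sigma\ge\|d_\sigma\|^2/\sigma$. Together with $\chi^2=-2g\cdot d_1-\|d_1\|^2$, this proves (a).

The vector $d_\sigma$ maximizes $-2g\cdot d-\|d\|^2/\sigma$ over $\cP-x$. Comparison with $d=\sigma d_1$ gives $-2g\cdot d_\sigma\ge\sigma\chi^2+\|d_\sigma\|^2/\sigma$, and (b) follows.

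For (c), by symmetry it suffices to show $\chi(x,g')\ge\chi-\|g'-g\|$. We may assume $\|g'-g\|=(1-\lambda)\chi$ with $\lambda\in(0,1]$. The choice $z=x+\lambda d_1$ gives
\[
\chi(x,g')^2\ge\lambda\big[\chi^2+(1-\lambda)(\|d_1\|^2-2\chi\|d_1\|)\big]\ge\lambda^2\chi^2.\qedhere
\]
\end{proof}

Thus $\chi_J$ vanishes exactly at the stationary points. It dominates the measure $\|x-\Pi_\cP(x-\nabla J(x))\|$ used for box constraints in \cite{UEHH}.

\subsection{The subproblem, the Cauchy point and the algorithm}\label{sec:form}

Let $M_i=\{\mu_0,\dots,\mu_i\}$ be the points evaluated so far. We write $\hat J_i=s_{M_i}J$, $P_i=P_{M_i}$, $Q_i=Q_{M_i}$ and $\hat\chi_i(y)=\chi(y,\nabla\hat J_i(y))$. By Lemma~\ref{lem:chi}(c),
\begin{equation}\label{eq:chierr}
|\chi_J(y)-\hat\chi_i(y)|\le RQ_i(y).
\end{equation}
As in \cite{UEHH}, the subproblem is to decrease $\hat J_i$ by a descent iteration that starts at $\mu_i$ and stays in the TR
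\[
B_i=\{y\in\cP: RP_i(y)\le\delta_i\hat J_i(y)\}.
\]

Our first change concerns the stopping rule. With a fixed $\beta\in(0,1)$, the inner iteration ends as soon as
\begin{equation}\label{eq:stop}
\hat\chi_i(y)\le2RQ_i(y)\qquad\text{or}\qquad RP_i(y)\ge\beta\delta_i\hat J_i(y).
\end{equation}
The second criterion is the boundary criterion of \cite{UEHH}. In the first, a fixed tolerance has been replaced by the error bound for the gradient. Until it is met, the surrogate gradient has bounded relative error, a requirement that goes back to Carter \cite{Carter}.

Our second change is to apply the Armijo test to the guaranteed decrease
\begin{equation}\label{eq:Delta}
\Delta_i(y,y'):=\hat J_i(y)-\hat J_i(y')-RP_i(y,y')\le J(y)-J(y').
\end{equation}
This carries the error-aware acceptance test of \cite{YM,Keil,UEHH} over to the single inner steps.

\begin{definition}[Cauchy point and admissible steps]
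Fix $\karm\in(0,1/2)$ and $\kbt\in(0,1)$. Let $y\in B_i$ violate both criteria in \eqref{eq:stop}, and put $g=\nabla\hat J_i(y)$. The approximated generalized Cauchy (AGC) point $y^{\mathrm C}$ is the first of the points $z=\Pi_\cP(y-\sigma g)$, $\sigma=1,\kbt,\kbt^2,\dots$, with
\begin{equation}\label{eq:agc}
z\in B_i\qquad\text{and}\qquad\Delta_i(y,z)\ge\karm\,g\cdot(y-z).
\end{equation}
A point $y'\in B_i$ is an admissible successor of $y$ if
\begin{equation}\label{eq:adm}
\Delta_i(y,y')\ge\karm\max\big\{\hat\chi_i(y)\|y'-y\|,\ \Delta_i(y,y^{\mathrm C})\big\}.
\end{equation}
\end{definition}

One may therefore try a BFGS or Newton step on $\hat J_i$ and fall back on $y^{\mathrm C}$ if that step is not admissible. None of these tests evaluates $J$.

\begin{algorithm}[HKTR with error-aware inner steps]\label{alg}
Let $\mu_0\in\cP$ and $0<\delta_{\min}\le\delta_{\max}$. For $i=0,1,\dots$:
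\begin{enumerate}
\item Evaluate $J(\mu_i)$ and $\nabla J(\mu_i)$. Stop if $\chi_J(\mu_i)=0$.
\item Build $\hat J_i$, choose any $\delta_i\in[\delta_{\min},\delta_{\max}]$, and set $y=\mu_i$.
\item Replace $y$ by an admissible successor until \eqref{eq:stop} holds.
\item Set $\mu_{i+1}=y$.
\end{enumerate}
\end{algorithm}

Since $P_i(\mu_i)=Q_i(\mu_i)=0$, the point $\mu_i$ lies in $B_i$ and violates both criteria. So every iteration makes at least one inner step.

\subsection{Convergence analysis}\label{sec:conv}

We first show that every inner step is a descent step for the true objective.

\begin{lemma}\label{lem:step}
Algorithm~\ref{alg} is well defined, and each inner iteration is finite. There is $\kappa>0$ such that every inner step $y\to y'$ of every iteration satisfies
\begin{equation}\label{eq:descent}
J(y)-J(y')\ge\kappa\,\chi_J(y)\max\{\|y'-y\|,\ \chi_J(y)\}>0 .
\end{equation}
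\end{lemma}

\begin{proof}
Let $y\in B_i$ violate both criteria. Put $g=\nabla\hat J_i(y)$, $\hat\chi=\hat\chi_i(y)$ and $d_\sigma=\Pi_\cP(y-\sigma g)-y$ for $\sigma\in(0,1]$. We have $RQ_i(y)<\hat\chi/2$, so \eqref{eq:chierr} gives
\begin{equation}\label{eq:rel}
RQ_i(y)<\tfrac12\hat\chi\le\chi_J(y)\le\tfrac32\hat\chi .
\end{equation}
By Taylor's formula, \eqref{eq:Pdiff} and Lemma~\ref{lem:chi}(b),
\[
\Delta_i(y,y+d_\sigma)\ge-g\cdot d_\sigma-\tfrac12\hat\chi\|d_\sigma\|-LR\|d_\sigma\|^2\ge\big(\tfrac12-LR\sigma\big)(-g\cdot d_\sigma).
\]
So the inequality in \eqref{eq:agc} holds for $\sigma\le(\frac12-\karm)/(LR)$.

Next consider $c_i=\delta_i\hat J_i-RP_i$, which has Lipschitz constant $(1+\delta_{\max})LR$. From $RP_i(y)<\beta\delta_i\hat J_i(y)$ we get $\Jlow\le\hat J_i(y)+RP_i(y)\le(1+\delta_{\max})\hat J_i(y)$, and hence
\[
c_i(y)\ge\frac{(1-\beta)\delta_{\min}\Jlow}{1+\delta_{\max}}.
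\]
Moreover $\|d_\sigma\|\le\sigma LR$. Thus there is $\sigma_0\in(0,1]$, independent of $i$ and $y$, such that both parts of \eqref{eq:agc} hold for $\sigma\le\sigma_0$. Backtracking ends with $\sigma\ge\kbt\sigma_0$, and Lemma~\ref{lem:chi}(b) gives
\[
\Delta_i(y,y^{\mathrm C})\ge\karm\max\{\hat\chi\|y^{\mathrm C}-y\|,\ \kbt\sigma_0\hat\chi^2/2\}.
\]
In particular $y^{\mathrm C}$ is admissible. Combining this bound with \eqref{eq:Delta}, \eqref{eq:adm} and \eqref{eq:rel} proves \eqref{eq:descent}.

Suppose that an inner iteration were infinite. By \eqref{eq:descent}, $\chi_J$ would tend to zero along it, and by \eqref{eq:rel} so would $Q_i$. An accumulation point would be a stationary point at which $Q_i$ vanishes, that is, a stationary point in $M_i$. Step~1 of the algorithm excludes this.
\end{proof}

The next lemma provides the second hypothesis in \eqref{eq:hyp}. It uses only the stopping rule.

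\begin{lemma}\label{lem:stop}
Let $(\mu_i)$ be any infinite sequence in $\cP$ such that each $y=\mu_{i+1}$ satisfies \eqref{eq:stop} with some $\delta_i\ge\delta_{\min}$. Then $Q_i(\mu_{i+1})\to0$, and $\chi_J(\mu_{i+1})\le3RQ_i(\mu_{i+1})$ for all large $i$.
\end{lemma}

\begin{proof}
A compact set contains no infinite uniformly separated subset, so $\operatorname{dist}(\mu_{i+1},M_i)\to0$. Hence $P_i(\mu_{i+1})$ and $Q_i(\mu_{i+1})$ tend to zero. Since $\hat J_i(\mu_{i+1})\ge\Jlow-RP_i(\mu_{i+1})$, the second criterion in \eqref{eq:stop} fails for large $i$. Then the first one holds, and \eqref{eq:chierr} gives the claim.
\end{proof}

\begin{condition}[\L{}ojasiewicz inequality]\label{cond}
A stationary point $\mu^*$ has exponent $\theta\in[1/2,1)$ if there is $K>0$ such that
\[
\max\{J(x)-J(\mu^*),0\}^\theta\le K\chi_J(x)\qquad\text{for all }x\in\cP\text{ near }\mu^*.
\]
\end{condition}

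Nondegenerate interior stationary points have exponent $1/2$. For analytic objectives, some exponent always exists.

\begin{lemma}\label{lem:loj}
If $J$ is real analytic near $\cP$ and $\cP$ is semialgebraic, then every stationary point satisfies Condition~\ref{cond} for some $\theta$.
\end{lemma}

\begin{proof}
Let $N_\cP$ denote the normal cone. The function equal to $J$ on $\cP$ and to $+\infty$ elsewhere is subanalytic and is continuous on its closed domain. By \cite[Theorem~3.1]{BDL}, there are $\theta\in[0,1)$ and $C$ with
\[
|J(z)-J(\mu^*)|^\theta\le C\operatorname{dist}\big(0,\nabla J(z)+N_\cP(z)\big)\qquad\text{for }z\in\cP\text{ near }\mu^*.
\]
We may increase $\theta$ and assume $\theta\ge1/2$. For $x\in\cP$ near $\mu^*$, the point $z=\Pi_\cP(x-\nabla J(x))$ is near $\mu^*$, and $x-\nabla J(x)-z\in N_\cP(z)$. By Lemma~\ref{lem:chi}(a), the distance above is at most $(1+LR)\chi_J(x)$. Taylor's formula and the same lemma give $J(x)-J(z)\le(1+LR)\chi_J(x)^2$. Hence $J(x)-J(\mu^*)\le C'(\chi_J(x)^2+\chi_J(x)^{1/\theta})$. Near $\mu^*$ we have $\chi_J\le1$, so the second term dominates.
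\end{proof}

We can now state the main result. For a stationary point $\mu^*$, put $q(\mu^*)=\dim\ker\nabla^2J(\mu^*)$ if $\mu^*$ lies in the interior of $\cP$, and $q(\mu^*)=p$ otherwise.

\begin{theorem}[Doubly exponential convergence]\label{thm:main}
Let $k$ have smoothness $\nu$, let Assumption~\ref{ass} hold, and suppose that Algorithm~\ref{alg} does not stop at a stationary point after finitely many iterations.
\begin{enumerate}[label=(\alph*)]
\item We have $\sum_i\chi_J(\mu_i)^2<\infty$. In particular $\chi_J(\mu_i)\to0$.
\item If an accumulation point $\mu^*$ of the iterates has exponent $\theta$, then $\mu_i\to\mu^*$. If moreover $\theta<1-1/\nu$, put
\[
\gamma=\frac{1-\theta}\theta,\qquad t=t\big(\gamma,\,q(\mu^*),\,\gamma(\nu-1)\big)>1 .
\]
Then there is $c>0$ such that for all large $i$
\begin{equation}\label{eq:rate}
\|\mu_i-\mu^*\|+\chi_J(\mu_i)+J(\mu_i)-J(\mu^*)\le\exp(-c\,t^i).
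\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Concatenate all inner iterations into one path $y_0,y_1,\dots$. It contains every $\mu_i$, and each of its steps satisfies \eqref{eq:descent}. Summation gives (a).

For (b), we first apply the path length argument of \L{}ojasiewicz in the form given in \cite{AMA}. The numbers $F_l=J(y_l)-J(\mu^*)$ decrease strictly to zero. Let the inequality of Condition~\ref{cond} hold within distance $r$ of $\mu^*$. If $\|y_l-\mu^*\|<r$, then concavity and \eqref{eq:descent} give
\[
F_l^{1-\theta}-F_{l+1}^{1-\theta}\ge(1-\theta)F_l^{-\theta}(F_l-F_{l+1})\ge C^{-1}\|y_{l+1}-y_l\|,\qquad C=\frac K{(1-\theta)\kappa}.
\]
Choose $l_0$ with $\|y_{l_0}-\mu^*\|+CF_{l_0}^{1-\theta}<r$. By induction the path stays in the ball from $l_0$ on. It has finite length, so it converges, and its limit is $\mu^*$. For $l\ge l_0$,
\begin{equation}\label{eq:length}
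\|y_l-\mu^*\|\le CF_l^{1-\theta}\le C\big(K\chi_J(y_l)\big)^\gamma .
\end{equation}

Now let $\theta<1-1/\nu$, which is equivalent to $\gamma(\nu-1)>1$. We apply Theorem~\ref{thm:count} with $x_i=\mu_i$, $h_i=\chi_J(\mu_i)$ and $q=q(\mu^*)$. If $\mu^*$ lies on the boundary of $\cP$, take $\Psi(x)=x-\mu^*$. Otherwise let $u_1,\dots,u_p$ be an orthonormal eigenbasis of $\nabla^2J(\mu^*)$ whose first $q$ vectors span the null space, and take
\[
\Psi_j(x)=u_j\cdot(x-\mu^*)\quad(j\le q),\qquad\Psi_j(x)=u_j\cdot\nabla J(x)\quad(j>q).
\]
This map is of class $C^{\nu-1}$, vanishes at $\mu^*$ and has an invertible Jacobian there. So it is a local $C^{\nu-1}$ diffeomorphism. The first hypothesis in \eqref{eq:hyp} follows from \eqref{eq:length} for $j\le q$. For $j>q$ it holds because $\chi_J=\|\nabla J\|$ near an interior stationary point. The second hypothesis is Lemma~\ref{lem:stop}.

Let $i_1$ be such that $\|\mu_j-\mu^*\|<r$ for $j\ge i_1$. For $i>i_1+N_0$ put $\tau=\exp(-t^{\,i-i_1-N_0})$. By Theorem~\ref{thm:count}, at most $i-i_1$ iterates have $\chi_J>\tau$. So some $j\in\{i_1,\dots,i\}$ satisfies $\chi_J(\mu_j)\le\tau$, and
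\[
J(\mu_i)-J(\mu^*)\le J(\mu_j)-J(\mu^*)\le(K\tau)^{1/\theta}.
\]
The other two terms in \eqref{eq:rate} are bounded by multiples of positive powers of $J(\mu_i)-J(\mu^*)$. For the distance this is \eqref{eq:length}, and \eqref{eq:descent} gives $\kappa\chi_J(\mu_i)^2\le J(\mu_i)-J(\mu^*)$.
\end{proof}

For infinitely smooth kernels, the restriction on $\theta$ disappears.

\begin{corollary}[No nondegeneracy is needed]\label{cor:analytic}
Let Assumption~\ref{ass} hold with a semialgebraic set $\cP$, for example a box. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $k$ is the Gaussian kernel, or
\item $k=k_*$ and $J$ is real analytic near $\cP$.
\end{enumerate}
Then, from every starting point, Algorithm~\ref{alg} either stops at a stationary point or converges to a stationary point $\mu^*$. In the second case \eqref{eq:rate} holds for every $t$ with $1<t<t(\gamma,q(\mu^*),\infty)$, where $\gamma=(1-\theta)/\theta$ and $\theta$ is an exponent of $\mu^*$. In particular, accuracy $\tau$ is reached after $\ln\ln(1/\tau)/\ln t+O(1)$ evaluations.

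Moreover, every function that is real analytic near $\cP$ agrees near $\cP$ with an element of the RKHS of $k_*$.
\end{corollary}

\begin{proof}
In both cases $J$ is analytic near $\cP$. An infinite run has an accumulation point. It is stationary by Theorem~\ref{thm:main}(a) and has an exponent $\theta<1$ by Lemma~\ref{lem:loj}. Both kernels have every smoothness, so Theorem~\ref{thm:main}(b) applies with $\nu$ as large as we like.

For the last statement, multiply the function by a cutoff of Gevrey class $3/2$ that equals one near $\cP$ and is supported in the domain of analyticity. The product is a compactly supported function of the same Gevrey class. The Fourier transform of such a function is $O(\exp(-c\|\omega\|^{2/3}))$ for some $c>0$ \cite[Sections~1.4 and~1.6]{Rodino}. Hence it is square integrable against $\exp(\|\omega\|^{1/2})$.
\end{proof}

In case (ii), positivity can always be arranged by adding a constant before the cutoff is applied.

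\subsection{The original line search}\label{sec:orig}

The error-aware Armijo test gave the descent property \eqref{eq:descent}, and with it the bound \eqref{eq:length}. If the stationary points are isolated, the stopping rule alone suffices.

\begin{theorem}\label{thm:orig}
Let $(\mu_i)$ be a sequence of non-stationary points as in Lemma~\ref{lem:stop}. Then $\chi_J(\mu_i)\to0$. Suppose further that $J$ has finitely many stationary points in $\cP$, and that near each of them $\|x-\mu^*\|\le K\chi_J(x)^\gamma$ for some $\gamma\in(0,1]$ with $\gamma(\nu-1)>1$. Then
\[
\#\{i:\chi_J(\mu_i)>\tau\}=O(\ln\ln(1/\tau))\qquad(\tau\to0).
\]
In the setting of Corollary~\ref{cor:analytic}, it is enough that the stationary points are finite in number.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:stop}. Up to finitely many terms, the sequence therefore splits into finitely many subsequences, each converging to a stationary point. Removing interpolation points can only increase $Q_M$, so the bound of Lemma~\ref{lem:stop} holds within each subsequence. Apply Theorem~\ref{thm:count} to each of them, with $h_i=\chi_J(\mu_i)$, $q=p$ and $\Psi(x)=x-\mu^*$.

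In the setting of Corollary~\ref{cor:analytic}, the function $\chi_J(x)^2=\|\nabla J(x)\|^2-\operatorname{dist}(x-\nabla J(x),\cP)^2$ is continuous and subanalytic on $\cP$. Near an isolated zero, such a function dominates a multiple of a power of the distance to that zero \cite[Theorem~6.4]{BM}. This gives some $\gamma>0$, and $\nu$ may be taken arbitrarily large.
\end{proof}

Theorem~\ref{thm:orig} applies to the points evaluated by \cite[Algorithm~2]{UEHH}, whether accepted or rejected, under the lower bound on the radii assumed there. One only has to solve the subproblems until \eqref{eq:stop} holds. An exact local solution always qualifies, because either the TR constraint is active or $\hat\chi_i$ vanishes.

\section{Examples and lower bounds}\label{sec:ex}

\subsection{The order in special cases}

\emph{Exponent $1/2$.} Here $\gamma=1$ and $\cN(\lambda)=\binom{p+\lfloor\lambda\rfloor}p$. This case includes manifolds of minimizers whose Hessian is nondegenerate in the normal directions. For the quadratic Mat\'ern and Wendland kernels, \eqref{eq:t} becomes $t^p(t-1)=1/2$. For $S=\infty$ it becomes
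\[
t^{-1}+t^{-(p+1)}+t^{-\binom{p+2}2}+\dots=1 .
\]
The first two terms alone define the classical secant order. So the Gaussian kernel attains that order without any assumption of general position.

\emph{Degenerate limits.} Let $N_2=\#\{\alpha:w\cdot\alpha<2\}$. For $S=\infty$, the integral in \eqref{eq:t} exceeds $2t^{-N_2}$, and hence $t(\gamma,q,\infty)>2^{1/N_2}$. In the setting of Corollary~\ref{cor:analytic}, accuracy $\tau$ therefore costs at most
\[
N_2\log_2\ln(1/\tau)+O(1)
\]
evaluations. For fixed $\theta$ and $q$, the number $N_2$ grows only linearly with $p$. If $q=1$ and $\theta=m/(m+1)$ with $m\in\N$, then $N_2=m(p+1)$.

For instance, $J(x)=1+x_1^4+x_2^2+\dots+x_p^2$ has $\theta=3/4$ at the origin, so $N_2=3(p+1)$. Newton's method reduces $x_1$ only by the factor $2/3$ per step. For $J(x)=1+x_1^2x_2^2$ in the plane, the origin is a singular point of the set of minimizers. There $\theta=3/4$ and $q=2$, which gives $N_2=21$.

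\subsection{Lower bounds}

A \emph{deterministic first-order method} produces points $x_0,x_1,\dots\in\R^p$, where $x_n$ is a function of the values and gradients of $J$ at $x_0,\dots,x_{n-1}$. A point returned after $n$ evaluations can be regarded as $x_n$.

\begin{theorem}\label{thm:lower}
Let $\cP$ be compact and convex with non-empty interior, and fix a deterministic first-order method. In each of the following cases there is $J\in\cH$ that is positive and convex on $\cP$, has a unique minimizer $\mu^*$ on $\cP$, lying in the interior, and has the stated properties.
\begin{enumerate}[label=(\alph*)]
\item Let $\cH=H^{\nu+p/2}(\R^p)$ with equivalent norms, and let $1-1/\nu<\theta<1$. Then $\mu^*$ has exponent $\theta$, and $\|x_n-\mu^*\|\ge e^{-A(n+1)}$ for all $n$.
\item Let $k$ be the Gaussian kernel. Then $J$ is strongly convex on $\cP$, and $\|x_n-\mu^*\|\ge\exp(-A4^n)$ for all $n$.
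\end{enumerate}
The constant $A$ and a bound for $\|J\|_\cH$ can be chosen independently of the method.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Part (a) shows that the threshold $1-1/\nu$ in Theorem~\ref{thm:main} cannot be raised. For the quadratic Mat\'ern and Wendland kernels it equals $3/5$. Part (b) shows that $\ln\ln(1/\tau)$ is optimal up to a constant factor. This holds for all kernels named in Section~\ref{sec:kernel}, since their spaces contain the Gaussian RKHS. Both proofs use a resisting oracle in the sense of \cite{NY}. Part (b) adapts the classical argument of Brent, Winograd and Wolfe \cite{BWW} to the RKHS and is included for completeness.

\section{Conclusion and outlook}\label{sec:concl}

When the inner iteration of the HKTR algorithm is governed by the interpolation error bounds, a new evaluation is eventually requested only where the gradient Power function is at least a fixed fraction of the stationarity measure. Theorem~\ref{thm:count} limits how often this can happen. For the Gaussian kernel, this turns the qualitative statement of \cite{UEHH} into doubly exponential convergence for every admissible objective.

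The results count evaluations of $J$ in exact arithmetic, and we have not tested the algorithm numerically. They do not bound the work spent on the surrogate. The Gram matrices become ill conditioned as the iterates cluster, so an implementation will need a stable basis or extended precision. The constant $c$ and the index from which \eqref{eq:rate} holds depend on the objective and on the run. We do not claim that the value of $t$ is optimal, since Theorem~\ref{thm:count} uses only the interpolation of gradients. The borderline case $\theta=1-1/\nu$ also remains open.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

In both parts we construct functions $f_0,f_1,\dots$ that converge in $\cH$ to $J$. The point $x_n$ is the one the method chooses after seeing the data of $f_n$ at $x_0,\dots,x_{n-1}$. The increment $f_{n+1}-f_n$ vanishes together with its gradient at these $n$ points. Hence the method, applied to $J$, produces exactly the sequence $(x_n)$. We write $e_1$ for the first standard basis vector.

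\subsection*{Part (a)}

Put $b=1/(1-\theta)>\nu$ and $s=\nu+p/2$. Let $\varphi$ be smooth, supported in the open unit ball and equal to one for $\|x\|\le1/2$. We use the scaling inequality
\begin{equation}\label{eq:scale}
\|g(\cdot/r)\|_{H^s}\le r^{-\nu}\|g\|_{H^s}\qquad(0<r\le1).
\end{equation}
The function $g(x)=(\varphi(x)-\varphi(2x))\|x\|^b$ is smooth with compact support, and $\varphi(x)\|x\|^b=\sum_{j\ge0}2^{-jb}g(2^jx)$. By \eqref{eq:scale} the series converges in $H^s$. So $\|x\|^b$ lies locally in $H^s$, and
\[
G(x)=\varphi(x)\big(\|x-\rho e_1\|^b-\|x\|^b\big)
\]
belongs to $\cH$. Put $F(x)=\|x\|^b+G(x)$. Then $F(x)=\|x-\rho e_1\|^b$ for $\|x\|\le1/2$. On $1/2\le\|x\|\le1$, the function $\|x\|^b$ is positive with positive definite Hessian, while $G=O(\rho)$ in $C^2$. We can therefore fix $\rho\in(0,1/4]$ such that $F$ is convex, and positive except at $\rho e_1$.

Choose an open ball $U_0\subset\cP$ with center $z_0$ and radius $r_0\le1$, and choose $f_0\in\cH$ equal to $1+\|x-z_0\|^b$ near $\cP$. Let $r_n=\rho^nr_0$. Suppose that $f_n$ is convex on $\cP$, that $f_n=1+\|x-z_n\|^b$ on the open ball $U_n$ with center $z_n$ and radius $r_n$, and that $U_n$ contains none of $x_0,\dots,x_{n-1}$. Choose $\zeta\in\{-1,1\}$ such that $z_{n+1}=z_n+\zeta r_{n+1}e_1$ has distance at least $r_{n+1}$ from $x_n$, and set
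\[
f_{n+1}(x)=f_n(x)+r_n^b\,G\big(\zeta(x-z_n)/r_n\big).
\]
The increment is supported in $U_n$, where $f_{n+1}=1+r_n^bF(\zeta(x-z_n)/r_n)$. Thus the Hessian of $f_{n+1}$ is positive semidefinite on $\cP$. The ball $U_{n+1}$ lies within distance $r_n/2$ of $z_n$, so all three properties hold for $n+1$.

By \eqref{eq:scale}, the increments have norm $O(r_n^{b-\nu})$, so $f_n\to J$ in $\cH$. The centers converge to a point $\mu^*$ with $\|\mu^*-z_n\|\le r_n/3$ and $J(\mu^*)=1$. In particular $\|x_n-\mu^*\|\ge\frac23r_{n+1}$.

It remains to check the exponent. On $U_n\setminus U_{n+1}$ we have $J=f_{n+1}\ge1+cr_n^b$, where $c>0$ is the minimum of $F$ on $\{\|x\|\le1,\ \|x-\rho e_1\|\ge\rho\}$. On the same set $\|x-\mu^*\|\le2r_n$. Hence $J(x)-1\ge c2^{-b}\|x-\mu^*\|^b$ on $U_0$, and $\mu^*$ is the unique minimizer of the convex function $J$ on $\cP$. Convexity also gives
\[
J(x)-1\le\|\nabla J(x)\|\,\|x-\mu^*\|\le2c^{-1/b}\|\nabla J(x)\|\,(J(x)-1)^{1/b}\qquad(x\in U_0).
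\]
Since $\chi_J=\|\nabla J\|$ near $\mu^*$, this is Condition~\ref{cond} with exponent $1-1/b=\theta$. \qed

\subsection*{Part (b)}

For every $z\in\R^p$, the functions $\big((2\varepsilon^2)^{|\alpha|}/\alpha!\big)^{1/2}(x-z)^\alpha e^{-\varepsilon^2\|x-z\|^2}$, $\alpha\in\N_0^p$, form an orthonormal basis of the Gaussian RKHS \cite{SHS}. Take an interior point $z$ of $\cP$ and put
\[
f_0(x)=(1+\|x-z\|^2)\,e^{-\varepsilon^2\|x\|^2}\sum_{j=0}^m\frac{(\varepsilon\|x\|)^{2j}}{j!}.
\]
This function lies in $\cH$, and for large $m$ it is close to $1+\|x-z\|^2$ in $C^2(\cP)$. Fix such an $m$. Then there is $\rho>0$ such that every $f$ with $\|f-f_0\|_\cH\le\rho$ is positive on $\cP$, satisfies $I\preceq\nabla^2f\preceq3I$ on $\cP$, and attains its minimum over $\cP$ in the interior.

Let $h_n=\exp(-A4^n)$, with $A$ so large that $6\sum_{i>j}h_i\le h_j$ for all $j$. Write $\ell(x)=e_1\cdot x$, and let $z_n$ be the minimizer of $f_n$ on $\cP$. We arrange that
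\begin{equation}\label{eq:inv}
\|f_{j+1}-f_j\|_\cH\le2^{-j-1}\rho,\qquad\|z_{j+1}-z_j\|\le6h_j,\qquad|\ell(z_{j+1}-x_j)|\ge2h_j .
\end{equation}
Suppose this holds for $j<n$. Then $|\ell(z_n-x_j)|\ge h_j$ for $j<n$, and we can define
\[
\psi(x)=\ell(x-z_n)\,e^{-\varepsilon^2\|x-z_n\|^2}\prod_{j<n}\Big(1+\frac{\ell(x-z_n)}{\ell(z_n-x_j)}\Big)^2 .
\]
This function vanishes with its gradient at $x_0,\dots,x_{n-1}$, and $\nabla\psi(z_n)=e_1$. Its polynomial factor has degree $2n+1$ in $\ell(x-z_n)$. The moduli of its coefficients sum to at most $\prod_{j<n}(2/h_j)^2\le4^n\exp(\frac23A4^n)$. The orthonormal basis therefore gives
\[
\|\psi\|_\cH\le\exp\big(C(n+1)^2+\tfrac23A4^n\big),
\]
where $C$ depends only on $\varepsilon$.

Choose $\zeta\in\{-1,1\}$ with $\zeta\ell(z_n-x_n)\ge0$, and set $f_{n+1}=f_n-6\zeta h_n\psi$. The increment has norm at most $6\exp(C(n+1)^2-A4^n/3)$. This gives the first part of \eqref{eq:inv} if $A$ is large, independently of $n$ and of the method. Let $H$ be the mean of $\nabla^2f_{n+1}$ over the segment from $z_n$ to $z_{n+1}$. Since $\nabla f_{n+1}(z_n)=-6\zeta h_ne_1$ and $\nabla f_{n+1}(z_{n+1})=0$,
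\[
z_{n+1}-z_n=6\zeta h_nH^{-1}e_1,\qquad \tfrac13I\preceq H^{-1}\preceq I .
\]
Hence $\|z_{n+1}-z_n\|\le6h_n$ and $\zeta\ell(z_{n+1}-z_n)\ge2h_n$, which proves the other two parts of \eqref{eq:inv}.

The limit $J$ lies within distance $\rho$ of $f_0$, and its minimizer is $\mu^*=\lim z_n$. By \eqref{eq:inv}, $\|x_n-\mu^*\|\ge|\ell(\mu^*-x_n)|\ge h_n$ for all $n$. \qed

\end{document}
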